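\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\V}{\mathbf{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\FT}{\mathcal{FT}_{\le\mathfrak r}}
\newcommand{\tr}{\operatorname{tr}}

\title{Tree-independent norms on tensor products of Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A topological tensor space in tree-based format carries a norm at each vertex of a dimension partition tree. We ask which norms fit all trees at once, in the sense that bounded operators acting at any vertex extend, with comparable norm, to the whole space. For a product of $d\ge3$ real separable Hilbert spaces of infinite dimension, we prove that such a crossnorm is equivalent to the injective norm, is equivalent to the projective norm, or agrees with the Hilbert--Schmidt norm on tensors of rank at most $r$ up to a power of $\log r$. The two trees of the tensor train format already force this conclusion. The logarithms cannot be removed: in every order we construct, from the dimensions of the minimal subspaces, a continuum of inequivalent tree-independent norms. Together, these results determine up to constants all monotone functions that occur as the ratio of such a norm to the Hilbert--Schmidt norm on identity matrices.
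\end{abstract}

\section{Introduction}

Formats defined by dimension partition trees, such as the hierarchical format \cite{HK} and the tensor train format \cite{Os}, are a standard tool for approximating functions of many variables; see \cite{H} for a systematic account. The tree is not part of the problem to be solved. Algorithms reverse it at each sweep of a tensor train, and adaptive methods change it during the computation \cite{BG}. At the algebraic level this is harmless, because all trees describe the same tensor space.

Falc\'o, Hackbusch and Nouy \cite{FHN}, building on \cite{FH}, defined topological tensor spaces in which each vertex of the tree has its own norm. In the reflexive case they obtained best approximations of bounded tree-based rank. Their hypothesis on the norms allows continuous functionals given at the vertices to act on the whole space. Truncation and interpolation need more: a projection $P$ at a vertex is applied as $P\otimes id$, and the norm of $P\otimes id$ should be controlled by that of $P$. We then call the norm \emph{uniform} for the tree. Up to constants, this is Schatten's notion of a uniform crossnorm \cite{Sch,Si}, imposed at each vertex. For a single tree there are many such norms, since any tensor norm \cite{DF} can be used at each vertex of a binary tree. The question is which of them survive a change of tree.

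This paper studies the question for $d\ge3$ real separable Hilbert spaces of infinite dimension. We consider one norm on one space, and do not assume that it belongs to a family defined on other spaces. The injective (spectral), Hilbert--Schmidt (Frobenius) and projective (nuclear) norms are uniform for every tree. One might expect either a scale of Schatten norms between them, or no other example. Both guesses are wrong.

Let $\psi(n)$ be the ratio of the norm to the Hilbert--Schmidt norm on the $n\times n$ identity matrix placed in the first two factors. We prove that a crossnorm which is uniform for both orientations of a tensor train satisfies, up to constant factors,
\[
\psi(n)\simeq n^{-1/2},\qquad\text{or}\qquad \psi(n)\simeq n^{1/2},\qquad\text{or}\qquad \psi(n^2)\simeq\psi(n).
\]
In the first two cases it is equivalent to the injective or the projective norm. In the third it is the Hilbert--Schmidt norm up to a power of the logarithm of the rank. Conversely, every \emph{monotone} function with one of these properties comes from a crossnorm which is uniform for all trees. This includes $\psi(n)=(\log 2n)^s$ for every real $s$. The constants may depend on $d$.

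The closest characterisation known to us is that of Aubrun and Nechita \cite{AN}, where multiplicativity under tensor products singles out the whole $\ell_p$ scale. Of that scale, only $p=1,2,\infty$ remain here. Our obstruction is the presence of large Euclidean sections in spaces of matrices, which goes back to \cite{FLM}; random tensors are used in \cite{AM} to compare the three classical norms. The construction uses a rank inequality from \cite{CHLW}, minimum cuts as in \cite{GH}, the partition norms of \cite{La}, the energy increment argument of \cite{FK}, and the fourth moment computation behind the noncommutative Khintchine inequalities \cite{LPP}.

Section~\ref{s:def} introduces uniform norms. Section~\ref{s:rig} proves the restriction to three cases (Theorem~\ref{t:rig}). Section~\ref{s:con} constructs the new norms and characterises the monotone functions $\psi$ (Theorems~\ref{t:con} and \ref{t:char}). Section~\ref{s:best} draws a consequence for best approximation.

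\section{Uniform norms in the tree-based format}\label{s:def}

\subsection{Preliminary definitions and notations}

Let $D=\{1,\dots,d\}$. Unless stated otherwise, $V_j$ is a real Hilbert space with an infinite orthonormal basis $(e^{(j)}_i)_{i\ge1}$. For $\emptyset\ne\alpha\subset D$, let $\V_\alpha$ be the algebraic tensor product of the $V_j$, $j\in\alpha$. We write $\langle\cdot,\cdot\rangle$ for its canonical inner product and $|\cdot|$ for the associated Hilbert--Schmidt norm. For $v\in\V_\alpha\otimes V_j$ and $\xi\in V_j$, the contraction of $v$ with $\xi$ is $v(\xi)\in\V_\alpha$. The signs $\lesssim$ and $\simeq$ denote one-sided and two-sided inequalities up to constant factors.

A \emph{cut} is a non-empty proper subset $\beta$ of $D$. It turns $v\in\V_D$ into a matrix in $\V_\beta\otimes\V_{D\setminus\beta}$. The column space of this matrix is the minimal subspace $U^{\min}_\beta(v)$. We denote its rank by $r_\beta(v)$ and its largest singular value by $\sigma_\beta(v)$. Then
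\begin{equation}\label{e:pair}
|\langle t,z\rangle|\le \sqrt{r_\beta(t)}\;|t|\,\sigma_\beta(z).
\end{equation}
For a partition $\cP$ of $D$ with at least two blocks, put
\[
\sigma_\cP(z)=\sup\Big\{\Big\langle z,\bigotimes_{\beta\in\cP}x_\beta\Big\rangle:\ x_\beta\in\V_\beta,\ |x_\beta|\le1\Big\}.
\]
Thus $\sigma_\cP\le\sigma_\beta$ for $\beta\in\cP$. The partition into singletons gives the injective norm $\|\cdot\|_\vee$, whose dual is the projective norm $\|\cdot\|_\wedge$.

A \emph{dimension partition tree} $T_D$ has the root $D$ and the singletons as leaves, and each vertex which is not a leaf is partitioned by its sons, of which there are at least two. As in \cite{FHN}, $\FT(\V_D,T_D)$ is the set of $v$ with $r_\alpha(v)\le r_\alpha$ for all $\alpha\in T_D\setminus\{D\}$, where $\mathfrak r=(r_\alpha)$. The \emph{two linear trees} have the inner vertices $\{1,\dots,j\}$, $2\le j\le d$, and $\{j,\dots,d\}$, $1\le j<d$, respectively.

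We use two standard facts \cite[Chapter~3]{LT}. Let $Y=(\mathbb R^M,\|\cdot\|_Y)$ be a normed space, $g$ a standard Gaussian vector in $\mathbb R^M$, and $G$ an $M\times m$ matrix with independent standard Gaussian entries. Chevet's inequality states that
\begin{equation}\label{e:chevet}
\E\|G\|_{\ell_2^m\to Y}\le \E\|g\|_Y+\sqrt m\,\|id\|_{\ell_2^M\to Y}.
\end{equation}
Moreover, with an absolute constant, every seminorm $q$ on $\mathbb R^M$ satisfies
\begin{equation}\label{e:kahane}
(\E\,q(g)^2)^{1/2}\lesssim\E\,q(g).
\end{equation}

\subsection{Uniform and tree-independent norms}

Let $\|\cdot\|$ be a crossnorm on $\V_D$, that is, a norm with $\|\bigotimes_j v_j\|=\prod_j|v_j|$. It induces a norm at each possible vertex $\alpha$ by
\[
\|x\|_\alpha=\Big\|x\otimes\bigotimes_{j\notin\alpha}e_1^{(j)}\Big\|,\qquad x\in\V_\alpha .
\]

\begin{definition}
The crossnorm is \emph{uniform at} $\alpha$ if there is a constant $C$ such that
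\begin{equation}\label{e:unif}
\|(T\otimes id)v\|\le C\,\|T\|\,\|v\|
\end{equation}
for all $v\in\V_D$ and all bounded linear operators $T$ on $(\V_\alpha,\|\cdot\|_\alpha)$. It is \emph{uniform for} $T_D$ if it is uniform at every vertex of $T_D$, and \emph{tree-independent} if it is uniform for every tree. Its \emph{profile} is
\[
\psi(n)=\frac{\phi(n)}{\sqrt n},\qquad\text{where}\quad \phi(n)=\Big\|\sum_{i=1}^ne_i^{(1)}\otimes e_i^{(2)}\Big\|_{\{1,2\}} .
\]
\end{definition}

Equivalent crossnorms are uniform at the same sets and have equivalent profiles.

\begin{example}\label{x:cl}
The norms $\|\cdot\|_\vee$, $|\cdot|$ and $\|\cdot\|_\wedge$ are tree-independent, because the corresponding tensor products are associative. Their profiles are $n^{-1/2}$, $1$ and $n^{1/2}$.
\end{example}

A crossnorm is \emph{normalised} if $\bigotimes_jA_j$ is a contraction whenever all $A_j:V_j\to V_j$ are contractions. It then lies between $\|\cdot\|_\vee$ and $\|\cdot\|_\wedge$. For $i\neq j$ the norm $\|\cdot\|_{\{i,j\}}$ is orthogonally invariant, so it is a symmetric norm $E_{ij}$ of the sequence of singular values. The dual norm on $\V_D$ is $\|z\|^*=\sup\{\langle v,z\rangle:\|v\|\le1\}$. A \emph{box projection} is a tensor product of orthogonal projections of finite rank on the leaves. Any finite set of algebraic tensors is fixed by some box projection.

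\begin{lemma}\label{l:dual}
\textup{(a)} A crossnorm which is uniform at every leaf is equivalent to a normalised one.

\textup{(b)} If $\|\cdot\|$ is normalised, then so is $\|\cdot\|^*$, and $\|\cdot\|^{**}=\|\cdot\|$. The vertex norms of $\|\cdot\|^*$ are dual to those of $\|\cdot\|$, its profile is $1/\psi$, and it is uniform at the same sets.
\end{lemma}

\begin{proof}
For (a), take the supremum of $\|(\bigotimes_jA_j)v\|$ over all contractions $A_j$.

In (b), box projections are self-adjoint contractions, so the statements on duality reduce to finite dimensions. Let $\mathbf 1_n$ be the vector of $n$ ones. Averaging over permutations gives $E_{12}(\mathbf 1_n)E_{12}^*(\mathbf 1_n)=n$, which identifies the profile. Finally, let $T$ be bounded for the dual norm on $\V_\alpha$. Given $v$ and $z$, choose a box projection $Q$ on $\V_\alpha$ such that $Q\otimes id$ fixes both. The adjoint $S$ of $QTQ$ has norm at most $\|T\|$ for $\|\cdot\|_\alpha$. Hence \eqref{e:unif} gives
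\[
\langle v,(T\otimes id)z\rangle=\langle(S\otimes id)v,z\rangle\le C\|T\|\,\|v\|\,\|z\|^*.\qedhere
\]
\end{proof}

\begin{remark}
For a normalised crossnorm it suffices to require \eqref{e:unif} for projections of finite rank. Indeed, let $\|T\|\le1$. For a given $v$ we may replace $T$ by $QTQ$ with a box projection $Q$. Choose an orthogonal map $S$ of one leaf with $QSQ=0$. Then $P=Q+SQTQ$ is a projection of norm at most $2$, and $QTQ=S^{-1}(P-Q)$.
\end{remark}

\begin{remark}
Suppose that $\|\cdot\|$ is uniform for $T_D$, and apply \eqref{e:unif} to operators of rank one at the sons of a vertex $\alpha$. This shows that the tensor product map is continuous at $\alpha$ and that $\|\cdot\|_\alpha$ dominates, up to a constant, the injective norm of the sons. These are the conditions imposed on the vertex norms in \cite{FHN}.
\end{remark}

\section{Uniform norms for the two linear trees}\label{s:rig}

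In this section $d\ge3$, and $\|\cdot\|$ is a normalised crossnorm which is uniform for the two linear trees. Constants may depend on this norm. By Lemma~\ref{l:dual}, every statement also applies to the dual norm, for which $\phi$ becomes $\phi^*(n)=n/\phi(n)$.

\begin{lemma}\label{l:U}
Let the norm be uniform at $\alpha$, and let $p\in\alpha$ and $j\notin\alpha$. For $x_1,\dots,x_n\in\V_\alpha$, orthonormal $h_1,\dots,h_n\in V_j$ and $a\in\mathbb R^n$,
\begin{equation}\label{e:U}
\Big\|\sum_ia_i\,x_i\otimes h_i\Big\|_{\alpha\cup\{j\}}\lesssim E_{pj}(a)\,\sup_{|\xi|=1}\Big\|\sum_i\xi_ix_i\Big\|_\alpha .
\end{equation}
Moreover, $E_{23}$ and all $E_{1j}$, $j\geq 2$, are equivalent to $E:=E_{12}$.
\end{lemma}

\begin{proof}
Put $f_i=e_i^{(p)}\otimes\bigotimes_{m\in\alpha\setminus\{p\}}e_1^{(m)}$ and $Tx=\sum_i\langle x,f_i\rangle x_i$. Since
\[
\Big(\sum_i\langle x,f_i\rangle^2\Big)^{1/2}\le\|x\|_\vee\le\|x\|_\alpha,
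\]
the norm of $T$ is at most the supremum in \eqref{e:U}. Applying $T\otimes id$ to $\sum_ia_if_i\otimes h_i$ proves \eqref{e:U}. If the $x_i$ are chosen like the $f_i$, but in another leaf $p'\in\alpha$, we obtain $E_{p'j}\lesssim E_{pj}$. We use this with $\alpha=\{2,\dots,d\}$, $j=1$, and with $\alpha=\{1,2\}$, $j=3$.
\end{proof}

Both $\phi$ and $\phi^*$ are non-decreasing, so $\phi(i)-\phi(i-1)\le\phi(i)/i$, where $\phi(0)=0$. Define
\[
\rho(n)^2=\sum_{i=1}^n\frac{\phi(i)^2}{i^2},\qquad \epsilon(n)=\frac{\rho(n)^2}{\phi(n)^2}\ge\frac1n .
\]
For $a_1\ge\dots\ge a_n\ge0$, summation by parts gives $E(a)\le\sum_ia_i(\phi(i)-\phi(i-1))$. Therefore
\begin{equation}\label{e:E}
E(a)\le\rho(n)\,|a|\qquad\text{and}\qquad E(a)\le\phi(n)\max_i|a_i|\qquad(a\in\mathbb R^n).
\end{equation}

The next lemma compares the two trees on a random tensor.

\begin{lemma}\label{l:G}
There is a constant $C$ such that, for all $m\ge n\ge1$,
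\begin{equation}\label{e:G}
\psi(n)\le C\,\psi(m)\Big(1+\sqrt{m\,\epsilon(n)/n}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $v$ be an $n\times n\times m$ tensor with independent standard Gaussian entries, placed in the first three leaves and completed by the vectors $e_1^{(j)}$, $j>3$. Let $X$ be the supremum of $\|v(\cdot,\cdot,\xi)\|_{\{1,2\}}$ over unit vectors $\xi\in\mathbb R^m$. Lemma~\ref{l:U} at $\{1,2\}$ gives
\[
\|v\|\lesssim\phi(m)X.
\]
Each matrix $v(\xi,\cdot,\cdot)$ with $|\xi|=1$ has rank at most $n$ and spectral norm at most $\|v\|_\vee$. So Lemma~\ref{l:U} at $\{2,\dots,d\}$ and \eqref{e:E}, both for the dual norm, give
\[
\|v\|^*\lesssim\phi^*(n)^2\|v\|_\vee.
\]
A Gaussian $n\times n$ matrix has expected spectral norm at most $2\sqrt n$. By \eqref{e:chevet} and \eqref{e:E},
\[
\E X\le2\sqrt n\,\phi(n)+\sqrt m\,\rho(n),\qquad \E\|v\|_\vee\le2\sqrt n+\sqrt m\le3\sqrt m .
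\]
Since $|v|^2\le\|v\|\,\|v\|^*$, the Cauchy--Schwarz inequality and \eqref{e:kahane} yield
\[
n^2m\lesssim(\E|v|)^2\le\E\|v\|\;\E\|v\|^*\lesssim\phi(m)\big(\sqrt n\,\phi(n)+\sqrt m\,\rho(n)\big)\frac{n^2}{\phi(n)^2}\sqrt m .
\]
This is a rearrangement of \eqref{e:G}.
\end{proof}

\begin{proposition}\label{p:boot}
If $\phi$ is unbounded, then $\psi(n)\lesssim\psi(m)$ for $n\le m\le n^2$.
\end{proposition}

\begin{proof}
For $m\ge n$ we have $\rho(m)^2\le\rho(n)^2+\phi(m)^2/n$, that is,
\begin{equation}\label{e:eps}
\epsilon(m)\le\epsilon(n)\frac{\phi(n)^2}{\phi(m)^2}+\frac1n .
\end{equation}
Letting first $m$ and then $n$ tend to infinity shows that $\epsilon(m)\to0$. Taking $m=n^2$ in \eqref{e:G} and using $n\epsilon(n)\ge1$, we find $K\ge1$ with $\phi(n)^2\le K\epsilon(n)\phi(n^2)^2$. Hence \eqref{e:eps} gives
\[
\epsilon(m)\le K\epsilon(n)^2+1/n\qquad(m\ge n^2).
\]
Choose an integer $n_0\ge16K$ such that $2K\epsilon(m)\le1/2$ for $m\ge n_0$, and put $n_i=n_0^{2^i}$. Then $2K\epsilon(m)\le2^{-2^i}$ for $m\ge n_i$. Indeed, if this holds for $i$ and $m\ge n_{i+1}$, then
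\[
2K\epsilon(m)\le\tfrac12\,4^{-2^i}+2K(16K)^{-2^i}\le4^{-2^i}.
\]
It follows that $\epsilon(n)\le n^{-\delta}$ for $n\ge n_0$, with $\delta=\log2/(2\log n_0)$. Now \eqref{e:G} gives $\psi(n)\le2C\psi(m)$ for $n_0\le n\le m\le n^{1+\delta}$. For large $n$, a bounded number of such steps reaches every $m\le n^2$. The finitely many other values of $n$ affect only the constant.
\end{proof}

\begin{theorem}\label{t:rig}
Let $d\ge3$ and let $\|\cdot\|$ be a crossnorm on $\V_D$ which is uniform for the two linear trees. Then exactly one of the following statements holds.
\begin{enumerate}
\item[(a)] $\|\cdot\|\simeq\|\cdot\|_\vee$.
\item[(b)] $\|\cdot\|\simeq\|\cdot\|_\wedge$.
\item[(c)] $\psi(m)\simeq\psi(n)$ for $n\le m\le n^2$, and there are $C,s>0$ such that
\begin{equation}\label{e:log}
C^{-1}(\log2r)^{-s}\,|v|\le\|v\|\le C(\log2r)^{s}\,|v|
\end{equation}
whenever $r\geq1$ and $\dim U_j^{\min}(v)\le r$ for all $j\in D$.
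\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that the norm is normalised. The cases exclude each other because their profiles differ.

If $\phi$ is bounded, Lemma~\ref{l:U} with $a=\mathbf 1_n$ and $p=1$ gives
\[
\|v\|_{\{1,\dots,j\}}\lesssim\sup_{|\xi|=1}\|v(\xi)\|_{\{1,\dots,j-1\}}\qquad(2\le j\le d).
\]
By induction $\|\cdot\|\lesssim\|\cdot\|_\vee$, so (a) holds. If $\phi^*$ is bounded, the same argument for the dual norm gives (b).

Suppose that both are unbounded. Proposition~\ref{p:boot}, for the norm and its dual, gives the first assertion of (c). Since $O(\log\log n)$ squarings lead from $2$ beyond $n$, both $\psi(n)$ and $1/\psi(n)$ are bounded by a multiple of a power of $\log2n$. The same is then true of $\rho(n)^2=\sum_{i\le n}\psi(i)^2/i$ and of its dual analogue $\rho^*(n)^2$.

Let $U_i\subset V_i$ have dimension at most $r$. Write $v\in U_1\otimes\dots\otimes U_j$ as a singular value decomposition $\sum_i a_ix_i\otimes h_i$, with at most $r$ terms and with $x_i\in U_1\otimes\dots\otimes U_{j-1}$. Then \eqref{e:U}, \eqref{e:E} and induction on $j$ show that $\|v\|_{\{1,\dots,j\}}\lesssim\rho(r)^{j-1}|v|$. This is the upper bound in \eqref{e:log}. The lower bound follows from $|v|^2\le\|v\|\,\|v\|^*\lesssim\|v\|\,\rho^*(r)^{d-1}|v|$.
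\end{proof}

\begin{corollary}
Under the assumptions of Theorem~\ref{t:rig}, if $\|\cdot\|_{\{1,2\}}$ is equivalent to the Schatten $p$-norm, then $p\in\{1,2,\infty\}$.
\end{corollary}

\begin{proof}
The profile is equivalent to $n^{1/p-1/2}$.
\end{proof}

\section{Tree-independent norms defined by minimal subspaces}\label{s:con}

Fix $\lambda\ge2$ and integers $N_l$ with
\[
N_0=1,\qquad N_1\ge2,\qquad N_{l+1}\ge N_l^2,
\]
and put $\ell(n)=\min\{l:n\le N_l\}$. Since $N_l\ge2^{2^{l-1}}$ for $l\ge1$, every positive power of $N_l$ eventually exceeds every power of $\lambda^l$. The definitions below apply to any finite index set and to Hilbert leaves of any dimension. The constants in this section depend only on $d$ and $\lambda$, except in the final theorem.

We introduce a norm $\A$ built from tensors of low rank, and a norm $\B$ built from test tensors with small singular values. The main step is to prove that they are equivalent.

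\subsection{The hierarchy of a tensor}

\begin{definition}
A \emph{hierarchy} on $D$ is a symmetric function $k(i,j)\in\mathbb N_0$, defined for $i\ne j$, such that $k(i,j)\ge\min\{k(i,m),k(m,j)\}$ for distinct $i,j,m$. For $l\ge1$, let $n_l(k)$ be the number of classes of the equivalence relation ``$i=j$ or $k(i,j)\ge l$''. The \emph{size} of $k$ and its value on a cut $\beta$ are
\[
[k]=\sum_{l\ge1}\big(d-n_l(k)\big),\qquad k(\beta)=\max_{i\in\beta,\ j\notin\beta}k(i,j).
\]
For $d=1$ there is one hierarchy, of size $0$.
\end{definition}

The size is monotone in $k$. For $c\in\mathbb N_0$, the functions $k+c$, $k\wedge c=\min\{k,c\}$ and $(k-c)_+$ are hierarchies, and
\begin{equation}\label{e:shift}
[k+c]=[k]+c(d-1),\qquad [k]\le[(k-c)_+]+c(d-1).
\end{equation}

\begin{lemma}\label{l:hier}
Let $d\geq2$ and $j\in D$, and let $k'$ be the restriction of $k$ to $D'=D\setminus\{j\}$.
\begin{enumerate}
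\item[(a)] $[k]=[k']+k(\{j\})$, and at most $d-1$ hierarchies have the same $k'$ and $k(\{j\})$.
\item[(b)] For every hierarchy $h$, $\sum_{k\le h}\lambda^{[k]}\lesssim\lambda^{[h]}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Removing $j$ lowers $d-n_l(k)$ by one if $j$ is not alone in its class, that is, if $l\le k(\{j\})$. Otherwise this number does not change. If $k(i,j)=k(\{j\})$, the defining inequality gives $k(m,j)=\min\{k(m,i),k(\{j\})\}$ for $m\ne i,j$. So $k$ is determined by $k'$, $k(\{j\})$ and $i$. This proves (a). Part (b) follows from (a) by induction on $d$, summing a geometric series at each step.
\end{proof}

For $t\in\V_D$ define
\[
k_t(i,j)=\min\{\ell(r_\beta(t)):\ i\in\beta,\ j\notin\beta\}.
\]
This is a hierarchy, since a cut which separates $i$ from $j$ separates $m$ from one of them. Linear maps on the leaves do not increase any rank, so they do not increase $k_t$. In the same way,
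\begin{equation}\label{e:contr}
k_{t(\xi)}\le k_t'\qquad(\xi\in V_j).
\end{equation}

\begin{lemma}\label{l:rank}
For $d\geq2$, $t\in\V_D$ and $j\in D$, we have $r_{\{j\}}(t)\le N_{k_t(\{j\})+d}$.
\end{lemma}

\begin{proof}
We use the inequality $r_{\beta\cap\gamma}(t)\le r_\beta(t)r_\gamma(t)$ for intersecting cuts \cite{CHLW}, and recall its proof. We may assume that $\beta\not\subset\gamma$. The space $U^{\min}_\beta(t)$ has a basis consisting of contractions of $t$ with elementary tensors. Each of these has rank at most $r_\gamma(t)$ across the cut $\beta\cap\gamma$ of $\beta$. Their minimal subspaces span $U^{\min}_{\beta\cap\gamma}(t)$, which proves the inequality.

For each $i\ne j$ there is a cut which contains $j$, does not contain $i$, and has rank at most $N_{k_t(\{j\})}$. The intersection of these $d-1$ cuts is $\{j\}$, and $N_l^{d-1}\le N_{l+d}$.
\end{proof}

\subsection{Two norms associated with hierarchies}

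\begin{definition}
For $x\in\V_D$ let
\[
\A_D(x)=\inf\Big\{\sum_\nu\lambda^{[k_{t_\nu}]}\,|t_\nu|:\ x=\sum_\nu t_\nu\ \text{(finite sum)}\Big\}.
\]
For a hierarchy $k$, let $J_k(z)$ be the largest of $|z|$ and the numbers $N_{k(\beta)}\sigma_\beta(z)$, where $\beta$ runs over the cuts. Put
\[
J_k^*(x)=\sup\{\langle x,z\rangle:J_k(z)\le1\},\qquad \B_D(x)=\sum_k\lambda^{[k]}J_k^*(x),
\]
where the sum runs over all hierarchies on $D$.
\end{definition}

We have $\A_D\ge|\cdot|$, and elementary tensors have $k_t=0$. Hence $\A_D$ is a normalised crossnorm, and its dual is
\[
\A_D^*(z)=\sup_{t\ne0}\frac{\langle t,z\rangle}{\lambda^{[k_t]}|t|}.
\]
Tensoring with a unit vector of a new leaf does not change $[k_t]$. Together with \eqref{e:contr}, this shows that the norm induced by $\A_D$ at $\alpha$ is $\A_\alpha$.

\begin{lemma}\label{l:BA}
$\B_D\lesssim\A_D$.
\end{lemma}

\begin{proof}
The case $d=1$ is trivial. Let $|t|=1$ and $h=k_t$. For a hierarchy $k$, let $n\geq 0$ be the least integer with $k\le h+n$. If $n=0$, we use $J_k^*(t)\le1$. If $n\ge1$, there is a pair with $k(i,j)=m+n$, where $m=h(i,j)$. Some cut $\beta$ separating this pair has $r_\beta(t)\le N_m$, and $k(\beta)\ge m+n$. By \eqref{e:pair},
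\[
J_k^*(t)\le\sqrt{N_m}/N_{m+n}\le N_n^{-1/2}.
\]
Lemma~\ref{l:hier}(b) and \eqref{e:shift} now give
\[
\B_D(t)\lesssim\sum_{n\ge0}N_n^{-1/2}\lambda^{[h]+n(d-1)}\lesssim\lambda^{[h]}.
\]
The triangle inequality completes the proof.
\end{proof}

\subsection{A decomposition of the dual unit ball}

\begin{proposition}\label{p:dec}
Let $L\ge1$ and assume that $\dim V_j\le N_L$ for all $j$. Every $z\in\V_D$ with $\A_D^*(z)\le1$ can be written as
\[
z=\sum_{k\le L}z_k\qquad\text{with}\qquad J_k(z_k)\lesssim\lambda^{[k]}.
\]
\end{proposition}

\begin{proof}
We use induction on $d$, the case $d=1$ being trivial. For $l\ge0$ put
\[
\nu_l(y)=\sup_{t\ne0}\frac{\langle t,y\rangle}{\lambda^{[k_t\wedge l]}|t|},\qquad\text{so that}\qquad |y|\le\lambda^{(d-1)l}\nu_l(y).
\]

\emph{Step 1: separation of the levels.} For $1\le l<L$ we construct a box projection $\Pi_l$, with factors of rank at most $N_l$, such that
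\begin{equation}\label{e:greedy}
\|z-\Pi_lz\|_\vee\le\delta_l:=\lambda^{(d-1)l}N_l^{-1/2}.
\end{equation}
Start with $\Pi=0$. As long as an elementary unit tensor $e$ satisfies $\langle z-\Pi z,e\rangle>\delta_l$, add its factors to the ranges of the factors of $\Pi$. Each step increases $|\Pi z|^2$ by more than $\delta_l^2$. During the first $N_l$ steps, $t=\Pi z$ satisfies $k_t\le l$, whence $|t|^2=\langle t,z\rangle\le\lambda^{(d-1)l}|t|$. So the process stops after fewer than $N_l$ steps.

Put $\Pi_0=0$ and $\Pi_L=id$, which also satisfy \eqref{e:greedy}. Then $z=\sum_{l<L}y_l$ with $y_l=(\Pi_{l+1}-\Pi_l)z$. Since $k_{\Pi_lt}\le k_t\wedge l$ for every $t$, we obtain
\begin{equation}\label{e:yl}
\nu_l(y_l)\lesssim1,\qquad\|y_l\|_\vee\lesssim N_l^{-1/4}.
\end{equation}

\emph{Step 2: separation of the partitions.} List the partitions of $D$ with at least two blocks as $\cP_0,\dots,\cP_M$, with non-increasing numbers of blocks. Thus $\sigma_{\cP_0}=\|\cdot\|_\vee$. Put $\theta_1=1/5$ and $\theta_{m+1}=\theta_m/(4d+12)$, and fix an integer $c$ with $2^{-c}\le\theta_{M+1}$. Let $l\ge l_0$, where $l_0>c$ is sufficiently large in terms of $d$ and $\lambda$, and write $N=N_l$. Then $N_{l-c}\le N^{\theta_{M+1}}$.

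We remove from $y_l$ one piece for each of $\cP_1,\dots,\cP_M$. Before the $m$-th removal, the remainder $y$ will satisfy
\begin{equation}\label{e:inv}
\nu_l(y)\lesssim1,\qquad\sigma_{\cP_i}(y)\le N^{-\theta_m}\quad(0\le i<m),
\end{equation}
with an implied constant independent of $l_0$. For $m=1$ this follows from \eqref{e:yl}.

Assume \eqref{e:inv} for some $m\le M$. Put $\cP=\cP_m$ and $\eta=N^{-2\theta_{m+1}}$. Then
\[
N^{-\theta_m}=\eta^{2d+6},\qquad N_{l-c}\le\eta^{-1},\qquad\eta^{-4}\le N,\qquad |y|\le\eta^{-1},
\]
the last inequality because $l_0$ is large. For $\beta\in\cP$, let $Q_\beta$ be the orthogonal projection onto the span of the left singular vectors of $y$ at the cut $\beta$ with singular values larger than $\eta$. Put
\[
y^\beta=\Big(id_\beta\otimes\bigotimes_{\beta'\in\cP\setminus\{\beta\}}Q_{\beta'}\Big)y .
\]
Define $P_\beta$ from $y^\beta$ as $Q_\beta$ was defined from $y$, and let $U_\beta\subset\V_\beta$ be its range. Both projections have rank at most $|y|^2/\eta^2\le\eta^{-4}$. The piece to be removed is
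\[
u=Py,\qquad P=\bigotimes_{\beta\in\cP}P_\beta .
\]

Say that a cut $\gamma$ \emph{splits} $\beta$ if $\beta\cap\gamma$ and $\beta\setminus\gamma$ are both non-empty. We claim that
\begin{equation}\label{e:flat}
\sigma_\gamma(x)\le\eta^4|x|\qquad\text{if }x\in\bigotimes_{\beta\in\cP}U_\beta\text{ and }\gamma\text{ splits a block of }\cP .
\end{equation}
Let $\gamma$ split $\beta$. A unit vector $f\in U_\beta$ is the contraction of $y$ with a tensor $q$ in the range of $\bigotimes_{\beta'\ne\beta}Q_{\beta'}$, where $|q|\le\eta^{-1}$. In an orthonormal product basis of this range, the coefficients of $q$ have $\ell_1$-norm at most $\eta^{-2(d-1)}\eta^{-1}\le\eta^{-2d}$. The partition obtained from $\cP$ by dividing $\beta$ along $\gamma$ precedes $\cP$ in the list. So \eqref{e:inv} gives $\sigma_{\beta\cap\gamma}(f)\le\eta^{6}$. Now expand $x=\sum_if_i\otimes x_i$ in an orthonormal basis of $U_\beta$. Then
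\[
\sigma_\gamma(x)\le\sum_i\sigma_{\beta\cap\gamma}(f_i)\,|x_i|\le\eta^6\eta^{-2}|x|,
\]
which proves \eqref{e:flat}. In particular, $\sigma_\gamma(u)\le\eta^3$ for these cuts.

Next we show that $\nu_l(u)\lesssim1$. Let $|t|=1$. If some cut $\gamma$ which splits a block has $r_\gamma(t)\le N_{l-c}$, then \eqref{e:pair} gives $\langle t,u\rangle\le\eta^{-1/2}\eta^3\le1$. Otherwise, every cut with $r_\gamma(t)\le N_{l-c}$ is a union of blocks, and $P$ does not increase the rank at such a cut. Hence $k_{Pt}(i,j)\le k_t(i,j)$ whenever $k_t(i,j)\le l-c$. It follows that $k_{Pt}\wedge l\le(k_t\wedge l)+c$, and therefore
\[
\langle t,u\rangle=\langle Pt,y\rangle\le\nu_l(y)\,\lambda^{[k_t\wedge l]+c(d-1)} .
\]
Thus $\nu_l(u)\lesssim1$, and also $\nu_l(y-u)\lesssim1$.

It remains to bound the partition norms of $y-u$. For $i<m$, the partition $\cP_i$ differs from $\cP$ and has at least as many blocks. So one of its blocks splits a block of $\cP$, and
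\[
\sigma_{\cP_i}(y-u)\le\eta^{2d+6}+\eta^3.
\]
Orthogonal projections on blocks of $\cP$ are contractions for $\sigma_\cP$. A telescoping sum gives $\sigma_\cP(y-y^\beta)\le(d-1)\eta$. Since $\sigma_\beta((id-P_\beta)y^\beta)\le\eta$, we get $\sigma_\cP((id-P_\beta)y)\le d\eta$. A second telescoping sum gives
\[
\sigma_\cP(y-u)\le d^2\eta .
\]
For large $l_0$ both bounds are at most $\eta^{1/2}=N^{-\theta_{m+1}}$. So $y-u$ satisfies \eqref{e:inv} with $m+1$ in place of $m$.

\emph{Step 3: assignment of hierarchies.} Consider the piece $u$ obtained for $l$ and $\cP$, and let $p=\#\cP$, so that $2\le p<d$. Regard $u$ as a tensor of order $p$ with the leaves $U_\beta$, which have dimension at most $N_l$. Let $t\in\bigotimes_\beta U_\beta$ have the hierarchy $\bar h$ on the index set $\cP$. Then $k_t(i,j)\le\bar h(\beta,\beta')$ for $i\in\beta$, $j\in\beta'$, $\beta\ne\beta'$. Counting classes at each level gives $[k_t\wedge l]\le l(d-p)+[\bar h]$. Consequently $\A_\cP^*(u)\lesssim\lambda^{l(d-p)}$. By the induction hypothesis,
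\[
u=\sum_{\bar k\le l}u_{\bar k},\qquad u_{\bar k}\in\bigotimes_{\beta\in\cP}U_\beta,\qquad J_{\bar k}(u_{\bar k})\lesssim\lambda^{l(d-p)+[\bar k]} .
\]
Define $k$ on $D$ to be $l-c$ inside the blocks and $(\bar k-c)_+$ between different blocks. This is a hierarchy, and
\[
[k]=(l-c)(d-p)+[(\bar k-c)_+]\ge l(d-p)+[\bar k]-cd .
\]
If $\gamma$ splits a block, then $k(\gamma)=l-c$, and \eqref{e:flat} gives $N_{k(\gamma)}\sigma_\gamma(u_{\bar k})\le|u_{\bar k}|$. If $\gamma$ is a union of blocks, then $k(\gamma)\le\bar k(\gamma)$. Hence $J_k(u_{\bar k})\le J_{\bar k}(u_{\bar k})\lesssim\lambda^{[k]}$, and we assign $u_{\bar k}$ to $k$.

The last remainder $y$ at level $l$ satisfies \eqref{e:inv} with $m=M+1$. So $|y|\lesssim\lambda^{(d-1)l}$, and $N_{l-c}\sigma_\gamma(y)\le1$ for every cut. We assign it to the constant hierarchy $k=l-c$, for which $J_k(y)\lesssim\lambda^{[k]}$. The tensors $y_l$ with $l<l_0$ are assigned to $k=0$; they satisfy $J_0(y_l)=|y_l|\lesssim1$.

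A hierarchy $k$ arising from a level $l\ge l_0$ has the maximum $l-c$, so it determines $l$. For each $\cP$ it arises from at most $(c+1)^{d^2}$ hierarchies $\bar k$. Thus a bounded number of pieces is assigned to each $k$, and we let $z_k$ be their sum.
\end{proof}

\begin{corollary}\label{c:AB}
For Hilbert leaves of any dimension, $\A_D\simeq\B_D$.
\end{corollary}

\begin{proof}
Given $x$, choose finite-dimensional subspaces of the leaves whose tensor product contains $x$. In that product there is $z$ with $\A_D^*(z)\le1$ and $\langle x,z\rangle=\A_D(x)$. Proposition~\ref{p:dec} gives
\[
\A_D(x)\le\sum_kJ_k(z_k)J_k^*(x)\lesssim\B_D(x).
\]
The converse is Lemma~\ref{l:BA}.
\end{proof}

\subsection{The extension of operators}

Let $d\ge2$, $j\in D$ and $D'=D\setminus\{j\}$.

\begin{lemma}\label{l:khin}
Let $U\subset V_j$ have dimension at most $N_l$, and let $g$ be a standard Gaussian vector in $U$. Then
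\[
\B_D(v)\lesssim\lambda^l\;\E\,\B_{D'}(v(g))\qquad(v\in\V_{D'}\otimes U).
\]
\end{lemma}

\begin{proof}
Fix a hierarchy $k$, and put $m=k(\{j\})$ and $\hat k=(k'-1)_+$. Let $J_k(z)\le1$, and let $y$ be the orthogonal projection of $z$ onto $\V_{D'}\otimes U$. Then $J_k(y)\le1$ and
\[
|y|\le\tau_m:=\min\{1,\sqrt{N_l}/N_m\}.
\]
Let $\beta$ be a cut of $D'$, and write the corresponding matrix of $y(g)$ as $Y=\sum_ig_iY_i$. Wick's formula gives
\[
\E\tr(YY^{\top})^2=\tr\Big(\sum_iY_iY_i^\top\Big)^2+\tr\Big(\sum_iY_i^\top Y_i\Big)^2+\sum_{i,i'}\tr(Y_iY_{i'}^\top)^2 .
\]
The third term is at most $\sum_{i,i'}|Y_iY_{i'}^\top|^2$, which equals the second. The first two are at most $|y|^2\sigma_\beta(y)^2$ and $|y|^2\sigma_{\beta\cup\{j\}}(y)^2$. Both $k(\beta)$ and $k(\beta\cup\{j\})$ are at least $k'(\beta)$. Hence
\[
\E\,\sigma_\beta(y(g))^4\le3\tau_m^2N_{k'(\beta)}^{-2}\le3\tau_m^2N_{\hat k(\beta)}^{-4}.
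\]
Together with $\E|y(g)|^2\le\tau_m^2$, this shows that $\E J_{\hat k}(y(g))^2\lesssim\tau_m$. Now $\langle v,z\rangle=\E\langle v(g),y(g)\rangle$. The Cauchy--Schwarz inequality and \eqref{e:kahane} give
\[
J_k^*(v)\lesssim\sqrt{\tau_m}\;\E J^*_{\hat k}(v(g)).
\]
We multiply by $\lambda^{[k]}=\lambda^{m+[k']}$ and sum over $k$. By Lemma~\ref{l:hier}(a), boundedly many $k$ give the same pair $(m,\hat k)$. By \eqref{e:shift}, $[k']\le[\hat k]+d$. Therefore
\[
\B_D(v)\lesssim\Big(\sum_{m\ge0}\lambda^m\sqrt{\tau_m}\Big)\,\E\,\B_{D'}(v(g)).
\]
For $m>l$ we have $\tau_m\le N_m^{-1/2}$, so the sum in brackets is $\lesssim\lambda^l$.
\end{proof}

\begin{theorem}\label{t:con}
Let $d\ge2$ and let the leaves be as in Section~\ref{s:def}. The crossnorms $\A_D$ and $\A_D^*$ are tree-independent. Their profiles are equivalent to $\lambda^{\ell(n)}$ and $\lambda^{-\ell(n)}$, respectively.
\end{theorem}

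\begin{proof}
Let $T$ be a contraction on $(\V_{D'},\A_{D'})$, and let $t\in\V_D$. By Lemma~\ref{l:rank}, we may apply Lemma~\ref{l:khin} to $v=(T\otimes id)t$ with $U=U_j^{\min}(t)$ and $l=k_t(\{j\})+d$. Using Corollary~\ref{c:AB}, then \eqref{e:contr} and Lemma~\ref{l:hier}(a), we obtain
\[
\A_D(v)\lesssim\lambda^{k_t(\{j\})}\,\E\,\A_{D'}\big(T(t(g))\big)\le\lambda^{k_t(\{j\})+[k_t']}\,\E|t(g)|\le\lambda^{[k_t]}|t| .
\]
By the definition of $\A_D$, the operator $T\otimes id$ has norm $\lesssim1$. This holds for every index set and every $j$. Adding the leaves of $D\setminus\alpha$ one at a time shows that $\A_D$ is uniform at every $\alpha$.

Let $I_n$ be the $n\times n$ identity matrix in $\V_{\{1,2\}}$. Clearly $\A_{\{1,2\}}(I_n)\le\lambda^{\ell(n)}\sqrt n$. For the reverse bound, a matrix $t$ of rank $r\ge1$ satisfies
\[
\langle t,I_n\rangle\le\sqrt{\min\{r,n\}}\,|t|\lesssim\sqrt n\,\lambda^{\ell(r)-\ell(n)}|t| .
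\]
The last inequality is clear if $m=\ell(n)-\ell(r)\le1$. If $m\ge2$, it follows from
\[
n/r\ge N_{\ell(r)+m-1}/N_{\ell(r)}\ge N_{m-1}^{1/2}\gtrsim\lambda^{2m}.
\]
Hence $n=\langle I_n,I_n\rangle\lesssim\sqrt n\,\lambda^{-\ell(n)}\A_{\{1,2\}}(I_n)$. The assertions on $\A_D^*$ follow from Lemma~\ref{l:dual}.
\end{proof}

We can now combine the two halves of the paper.

\begin{theorem}\label{t:char}
Let $d\ge3$, let $V_1,\dots,V_d$ be real separable Hilbert spaces of infinite dimension, and let $\psi:\mathbb N\to(0,\infty)$ be monotone. The following statements are equivalent.
\begin{enumerate}
\item[(a)] $\psi$ is equivalent to the profile of a tree-independent crossnorm on $\V_D$.
\item[(b)] $\psi$ is equivalent to the profile of a crossnorm which is uniform for the two linear trees.
\item[(c)] $\psi(n)\simeq n^{-1/2}$, or $\psi(n)\simeq n^{1/2}$, or $\psi(n^2)\simeq\psi(n)$.
\end{enumerate}
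\end{theorem}

\begin{proof}
Clearly (a) implies (b), and (b) implies (c) by Theorem~\ref{t:rig}. Assume (c). Example~\ref{x:cl} covers the profiles $n^{\pm1/2}$ and $\psi\simeq1$. Suppose that $\psi$ is non-decreasing and unbounded, with $\psi(n^2)\le\lambda\psi(n)$ for some $\lambda\ge2$. Put $N_0=1$ and
\[
N_l=\max\{n:\psi(n)\le\psi(2)\lambda^{l-1}\}\qquad(l\ge1).
\]
Then $N_1\ge2$, $N_{l+1}\ge N_l^2$ and $\psi(n)\simeq\lambda^{\ell(n)}$. So $\A_D$ has the required profile. In the remaining case $\psi$ decreases to $0$. We apply the same construction to $1/\psi$ and take $\A_D^*$.
\end{proof}

\begin{example}
For each $s\in\mathbb R$ there is a tree-independent crossnorm with profile equivalent to $(\log2n)^s$. These norms are pairwise inequivalent. Thus the logarithms in \eqref{e:log} are necessary on both sides, and no exponent serves for all norms.
\end{example}

\section{On the best approximation in $\FT(\V_D,T_D)$}\label{s:best}

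The existence theorem of \cite{FHN} assumes that the completed tensor space is reflexive. Under this assumption, a norm which is uniform for both linear trees leads to nearly the same truncation problem as the Hilbert--Schmidt norm.

\begin{theorem}
Under the assumptions of Theorem~\ref{t:rig}, suppose that the completion of $(\V_D,\|\cdot\|)$ is reflexive or, more generally, that case \textup{(c)} holds. Then there are $C,s>0$ with the following property. Let $T_D$ be any tree and $\mathfrak r$ any tuple of ranks. Let $v\in\V_D$ satisfy $\dim U_j^{\min}(v)\le R$ for all $j$, where $R\geq1$. If $u\in\bigotimes_jU_j^{\min}(v)$ satisfies
\[
|v-u|\le\kappa\inf_{w\in\FT(\V_D,T_D)}|v-w|,
\]
then
\[
\|v-u\|\le C\kappa\,(\log2R)^{2s}\inf_{w\in\FT(\V_D,T_D)}\|v-w\| .
\]
\end{theorem}

\begin{proof}
In cases (a) and (b) of Theorem~\ref{t:rig}, the diagonal matrices in the first two leaves span $c_0$ and $\ell_1$, respectively. So reflexivity implies (c). We may assume that the norm is normalised. The box projection $Q$ onto $\bigotimes_jU_j^{\min}(v)$ is a contraction, fixes $v$, and maps $\FT(\V_D,T_D)$ into itself. For $w$ in this set, two applications of \eqref{e:log} give
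\[
\|v-u\|\lesssim\kappa(\log2R)^s|v-Qw|\lesssim\kappa(\log2R)^{2s}\|v-Qw\|\le\kappa(\log2R)^{2s}\|v-w\|.\qedhere
\]
\end{proof}

\begin{remark}
Theorem~\ref{t:char} determines the monotone profiles. It does not classify the norms with a given profile in case (c) of Theorem~\ref{t:rig}. We also leave open which non-monotone profiles occur, and which profiles occur with a reflexive completion.
\end{remark}

\end{document}
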